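\documentclass{article}
\usepackage{parskip}
\usepackage{hyperref}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\LSI}[1]{\operatorname{LSI}(#1)}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\hj}{\hat\jmath}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\title{The Minimax Cost of Differential Privacy for\\ Mean Estimation with Dependent Data}
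\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensitive records are often dependent, while the statistical theory of differential privacy (DP) mostly treats independent samples. Roth and Avella-Medina (2025) bounded the error of a private Winsorized mean when the columns of the data matrix satisfy a log-Sobolev inequality. Their theorem covers weak dependence, has a remainder that grows with the unknown mean, and leaves optimality under dependence open. We determine the minimax error up to constant factors, in mean square and at every confidence level above $3/4$, in every dimension and for every strength of dependence. In mean square, the cost of privacy depends only on the marginal scale: our estimator tracks the empirical mean at the optimal rate with no assumption on the dependence. At high confidence, the product of the costs of privacy and of dependence appears, and it cannot be avoided. Our lower bound is also new for i.i.d.\ data, where it closes the $\log n$ gap left by Cai, Wang and Zhang (2021). Finally, we shrink the remainder from inverse exponential to inverse tower size and prove that it cannot be removed. A mean squared error of at most one, uniformly over unit-variance Gaussians with mean in $[-B,B]$, takes $\log^*\log^*B$ observations, up to factors polylogarithmic in this number.
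\end{abstract}

\section{Introduction}

Differential privacy limits the influence of any one individual on a published statistic \citep{DR14}. In many applications the individuals are not independent, because they share a household, a hospital or a common shock. It is then natural to ask whether dependence makes privacy more expensive.

\citet{RA25} studied this question for the mean $\mu\in\R^d$ of $n$ observations. They assume that each column of the $n\times d$ data matrix satisfies a log-Sobolev inequality with constant $\rho$ and has an average marginal density bounded by $M$, with $\rho M^2\lesssim1$. Their main results are a high-probability bound for a noisy Winsorized mean $\A$ (their Theorem 4.2) and, given an independent copy of the data matrix, the bound (their Theorem 4.3)
\begin{equation}\label{eq:old}
\E\norm{\A-\mu}^2\lesssim d\rho\log(4n)\left(\frac1n+\frac{d\log(1/\delta)}{n^2\varepsilon^2}+\frac{dn}{\delta e^{\kappa n\varepsilon'/2}}\right)+\frac{d\norm\mu^2}{\delta e^{\kappa n\varepsilon'}}.
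\end{equation}
Here $\kappa$ is a constant and $\varepsilon'\asymp\varepsilon/\sqrt{d\log(1/\delta)}$. A density bounded by $M$ has variance at least $1/(12M^2)$. The condition $\rho M^2\lesssim 1$ therefore keeps $\rho$ within a constant factor of the marginal variance. The authors pose lower bounds involving $\rho$ as an open problem (their Remark 4.5), and they raise the question of relaxing log-Sobolev dependence.

We answer both questions. Let $\sigma^2\le\rho$ be a sub-Gaussian variance proxy of the single entries, and put
\begin{equation}\label{eq:eta}
\Lambda:=\log(1/\delta),\qquad \eta:=\frac{\sqrt{d\,(d\wedge\Lambda)}}{n\varepsilon}.
\end{equation}
Our contributions are the following. They assume $n\varepsilon\gtrsim\Lambda$, and the minimax lower bounds assume $\delta\le n^{-1-\omega}$ for a fixed $\omega>0$.

\begin{enumerate}[(a)]
\item DP under arbitrary dependence: we construct an estimator whose mean squared distance from the empirical mean is of order $d\sigma^2\eta^2\log(e+1/\eta)$, up to the remainder in (d), whatever the joint law of the entries (Theorem \ref{thm:exp}). It needs no log-Sobolev inequality, no density bound and no second sample. The condition $n\varepsilon\gtrsim\Lambda$ is free of the dimension, whereas \eqref{eq:old} is informative only for $n\varepsilon\gg\sqrt{d\Lambda}$.

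\item The minimax mean squared error: for $\sigma^2\le\rho\le n\sigma^2$, over a very wide range of means, it is of order
\[
\frac{d\rho}{n}+d\sigma^2\eta^2\log(e+1/\eta)
\]
(Theorem \ref{thm:minimax}). Compared with \eqref{eq:old}, the statistical term loses its logarithm, and in the privacy term $\rho$, $\Lambda$ and $\log n$ become $\sigma^2$, $d\wedge\Lambda$ and $\log(e+1/\eta)$. The last factor is necessary even for i.i.d.\ rows.

\item The minimax error at a given confidence: we also match upper and lower bounds for every failure probability $\gamma\le1/4$, uniformly over $\mu\in\R^d$. The rate contains the term $\eta\sqrt{d\rho\log(1/\gamma)/n}$, in which dependence and privacy multiply.

\item The size of the mean: we replace the last term of \eqref{eq:old} by $\norm\mu^2$ divided by a tower of twos of height $e^{cn\varepsilon}$. Some such term must remain, since no private estimator of a Gaussian mean has a mean squared error that is bounded over $\mu\in\R$ (Theorem \ref{thm:range} and Corollary \ref{cor:range}).

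\item User-level DP: the upper and lower bounds both carry over to longitudinal data (Corollary \ref{cor:user}).
\end{enumerate}

\subsection{Related Work}

The estimator of \citet{RA25} builds on \citet{KV18}. Their Remark 5.3 observes that the clipping radius can be chosen from marginal constants, which anticipates the role of $\sigma$ above. \citet{SAR26} continue this work with an adaptive estimator under Gaussian DP. Their guarantee holds for a fixed dataset, as do those of \citet{HLY21} and \citet{DY23}, so all three apply to dependent data. These are high-probability bounds in terms of the full spread of the sample, and they also depend on the magnitude of the data. In-expectation bounds for unbounded means appear in \citet{KMRSSU25} for i.i.d.\ data. In the local model, \citet{IR26} prove sharp bounds for a different dependent problem, spectral density estimation.

Our estimator is assembled from known tools. Weighting points by their number of neighbors, which gives a dimension-free sample size, is due to \citet{TCKMS22} and \citet{AL22}; see also \citet{NME22}. Private radius selection appears in \citet{NSV16}, and the reduction from quantiles to interior points in \citet{BNSV15}. We add a selection rule that never errs, a tower-spaced grid of radii, and an error bound that holds on every dataset.

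The closest lower bound is Theorem 3.1 of \citet{CWZ21}. For i.i.d.\ data with $d\gtrsim\Lambda$ and $\eta\lesssim1$ it gives the privacy cost $d\sigma^2\eta^2$, a factor $\log n$ below their upper bound. We follow their use of resampling and thinning, together with the group privacy argument of \citet{SU17} and the tracing method \citep{BUV14,DSSUV15,CWZ23}. Placing a hard instance in the tail of a distribution is an idea from heavy-tailed estimation \citep{BD14,N23}. For $\eta\gtrsim1$, \citet{PTU24} prove lower bounds for averaging a worst-case dataset that are tight up to logarithmic factors. Our tracing lemma treats both ranges of $\eta$ without logarithmic loss. Finally, Theorem \ref{thm:range} adapts the Ramsey approach of \citet{ALMM19} to the interior point problem of \citet{BNSV15}.

\section{Preliminaries}\label{sec:prelim}

This section fixes notation, describes the noise that we add and defines the model.

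\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\norm\cdot$ for the Euclidean norm, $\Pi_S$ for the projection onto $S$, and $\wedge,\vee$ for minimum and maximum. A matrix $x\in\R^{n\times d}$ has rows $x_i$ and row average $\bar x$. The symbols $C,c,\lesssim,\asymp$ refer to absolute constants unless a subscript says otherwise. The tower function is given by $\tw(0)=1$ and $\tw(j+1)=2^{\tw(j)}$, and $\log^*t:=\min\{j\ge0:\tw(j)\ge t\}$.

Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/3]$ and $\gamma\in(0,1/4]$. Besides \eqref{eq:eta} we use
\[
\eta_\gamma:=\eta+\frac{\log(1/\gamma)\wedge\Lambda}{n\varepsilon},\qquad H(t):=t\sqrt{\log(e+1/t)}.
\]
The function $H$ is increasing and $H(t)/t$ is decreasing. Hence $H(s+t)\le H(s)+H(t)$, and $H(st)\ge sH(t)$ for $s\le1$.

\subsection{Differential Privacy}

\begin{definition}
Two random variables $Y,Y'$ are $(\varepsilon,\delta)$-close if $\P(Y\in S)\le e^\varepsilon\P(Y'\in S)+\delta$ for all measurable $S$, and the same holds with $Y,Y'$ exchanged. An algorithm $\A$ is $(\varepsilon,\delta)$-DP if $\A(x)$ and $\A(x')$ are $(\varepsilon,\delta)$-close whenever $x$ and $x'$ differ in one row.
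\end{definition}

Our noise is that of \citet{HT10} when $d\le\Lambda$ and Gaussian otherwise, truncated in the spirit of \citet{GDGK20}. The next lemma, proven in Appendix \ref{app:prelim}, collects its properties.

\begin{lemma}\label{lem:noise}
There is a random vector $\xi\in\R^d$ such that $u+\xi$ and $u'+\xi$ are $(\varepsilon/2,\delta/2)$-close whenever $\norm{u-u'}\le1$, and
\[
\E\norm\xi^2\lesssim n^2\eta^2,\qquad \P(\norm\xi>Cn\eta_\gamma)\le\gamma/3\quad\text{for all }\gamma\in(0,1/4].
\]
\end{lemma}

\subsection{Log-Sobolev Dependence}

A law $\nu$ satisfies $\LSI\rho$ if $\operatorname{Ent}_\nu(f^2)\le2\rho\,\E_\nu\norm{\nabla f}^2$ for all smooth $f$. A real variable $Y$ is $\sigma^2$-sub-Gaussian if $\E e^{t(Y-\E Y)}\le e^{\sigma^2t^2/2}$ for all $t\in\R$.

\begin{definition}\label{def:class}
Let $\sigma>0$ and $\rho\in[\sigma^2,\infty]$. The class $\mathcal P(\rho,\sigma)$ consists of the laws of $X\in\R^{n\times d}$ such that
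\begin{enumerate}[(a)]
\item all rows have the same mean $\mu\in\R^d$ and all entries are $\sigma^2$-sub-Gaussian,
\item the law of each column satisfies $\LSI\rho$. This condition is void if $\rho=\infty$.
\end{enumerate}
We write $v^2:=(\rho/n)\wedge\sigma^2$.
\end{definition}

The dependence between columns is unrestricted. Condition (b) makes every entry $\rho$-sub-Gaussian, so $\mathcal P(\rho,\sqrt\rho)$ is the model of \citet{RA25} without the density bound. At the other end, $\mathcal P(\infty,\sigma)$ allows any dependence.

Each coordinate of $\bar X$ is $\sigma^2$-sub-Gaussian by convexity and $(\rho/n)$-sub-Gaussian by Theorem \ref{thm:lsi}(a). It is therefore $v^2$-sub-Gaussian, and $\E\norm{\bar X-\mu}^2\le dv^2$.

\section{Radius Estimator}\label{sec:radius}

A histogram with a fixed bin width fails when the sample is unusually spread out. Under strong dependence this event need not be exponentially rare in $n$, and on it the Winsorized mean has an error of order $\norm\mu$. We therefore let the data choose the radius at which we work.

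Given $\tau>0$ and an integer $J\ge2$, let $r_j:=2\tau\tw(j)$ for $0\le j\le J$ and $r_{J+1}:=\infty$. Define
\[
q_j(x):=\frac1{n^2}\#\{(i,i')\in[n]^2:\norm{x_i-x_{i'}}\le r_j\},\qquad q_{-1}(x):=0.
\]
We call $j\in\{0,\dots,J+1\}$ \textit{admissible} for $x$ if $q_j(x)\ge3/4$ and $q_{j-1}(x)\le7/8$. Thus most pairs are within distance $r_j$, while a fixed fraction of pairs are not within the previous radius. Algorithm \ref{alg:radius} finds such an index. It calls the private routine of Theorem \ref{thm:ip}, which aims to return a value between the smallest and the largest of its inputs.

\begin{algorithm}[H]
\caption{Radius$(x,\tau,J,\varepsilon,\delta)$}\label{alg:radius}
\begin{algorithmic}[1]
\STATE Draw a uniformly random permutation $\pi$ of $[n]$
\STATE $y_i\gets\min\{j\ge0:\norm{x_i-x_{\pi(i)}}\le r_j\}$ \hfill $\forall i\in[n]$
\STATE $D\gets$ the order statistics $y_{(k)}$ with $0.8n\le k\le0.85n$, in uniformly random order
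\STATE $\hj\gets\operatorname{InteriorPoint}(D,\varepsilon/4,\delta/20)$ on the domain $\{0,\dots,J+1\}$
\STATE If $\hj$ is not admissible for $x$, set $\hj\gets\min\{j:q_j(x)\ge3/4\}$
\RETURN $\hj$
\end{algorithmic}
\end{algorithm}

Line 5 inspects the data without noise. On every dataset it changes the output so rarely that it can be charged to $\delta$. The next lemma is proven in Appendix \ref{app:radius}.

\begin{lemma}\label{lem:radius}
The output of Algorithm \ref{alg:radius} is always admissible. There is an absolute constant $C_0\ge40$ such that the algorithm is $(\varepsilon/2,\delta/2)$-DP whenever
\begin{equation}\label{eq:n}
n\varepsilon\ge C_0\min\left\{\log\frac J\delta,\ \log^*J\cdot\log^2\frac{\log^*J}{\delta}\right\}.
\end{equation}
\end{lemma}

Condition \eqref{eq:n} implies $n\varepsilon\ge C_0\Lambda$. Conversely, if $n\varepsilon\ge2C_0\Lambda$, it holds for all $2\le J\le e^{n\varepsilon/(2C_0)}$.

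\section{Item-Level DP Estimation with Dependent Data}\label{sec:mean}

We now define the estimator, bound its error and show that the bounds are optimal. All proofs are in Appendix \ref{app:mean}.

\subsection{Mean Estimator}

For $0\le j\le J$ let $N_i:=\#\{i'\in[n]:\norm{x_i-x_{i'}}\le r_j\}$ and
\[
w_i:=\Pi_{[0,1]}\Big(\frac{4N_i}{n}-2\Big),\qquad W:=\sum_{i=1}^nw_i,\qquad m_j(x):=\frac1W\sum_{i=1}^nw_ix_i,
\]
with $m_j(x):=0$ if $W=0$. A row has weight zero if $N_i\le n/2$ and weight one if $N_i\ge3n/4$.

\begin{algorithm}[H]
\caption{WeightedMean$(x,\tau,J,\varepsilon,\delta)$}\label{alg:mean}
\begin{algorithmic}[1]
\STATE $\hj\gets\operatorname{Radius}(x,\tau,J,\varepsilon,\delta)$
\STATE Draw an independent $\xi$ as in Lemma \ref{lem:noise}
\RETURN $m_{\hj}(x)+44r_{\hj}\,\xi/n$ if $\hj\le J$, and $0$ otherwise
\end{algorithmic}
\end{algorithm}

The analysis rests on one quantity. For a point $\mu\in\R^d$, which the algorithm does not know, let
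\[
b(x):=\frac1n\sum_{i=1}^n\norm{x_i-\mu}\,\ind{\norm{x_i-\mu}>\tau}.
\]

\begin{lemma}\label{lem:oracle}
Under \eqref{eq:n}, Algorithm \ref{alg:mean}, denoted by $\A$, is $(\varepsilon,\delta)$-DP. For every $x$ and $\mu$ the following hold surely.
\begin{enumerate}[(a)]
\item If $0\le j<\hj$, then $b(x)\ge\tau\tw(j)/16$.
\item $\displaystyle\norm{\A(x)-\bar x}\le51\,b(x)+\frac{88\tau\tw(\hj)}{n}\norm\xi\,\ind{\hj\le J}+\norm\mu\,\ind{\hj=J+1}$.
\end{enumerate}
\end{lemma}

Since $b$ is an average over rows, its moments can be bounded from the marginal laws alone. This is why we need no Dvoretzky-Kiefer-Wolfowitz inequality.

\subsection{Theoretical Guarantees}

\subsubsection{High-Probability Bound}

\begin{theorem}\label{thm:prob}
Assume \eqref{eq:n} with $J=2$, and let $X$ have a law in $\mathcal P(\rho,\sigma)$. Run Algorithm \ref{alg:mean} with $\tau=200\sqrt d\,\big(\sigma\sqrt{\log(e+1/\eta_\gamma)}+v\sqrt{\log(1/\gamma)}\big)$. Then, with probability at least $1-\gamma$,
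\[
\norm{\A(X)-\mu}\lesssim\Delta_\gamma:=(1+\eta)\,v\sqrt{d\log(1/\gamma)}+\sigma\sqrt d\,H(\eta_\gamma).
\]
\end{theorem}

The bound is uniform over $\mu\in\R^d$, and the required sample size does not depend on $\gamma$.

\begin{remark}
Theorem 4.2 of \citet{RA25} assumes that $\P(\norm{X_i-\mu}_\infty>\tau_0)\le\gamma/n$ for all $i$. Under this assumption alone, take $\tau=\tau_0\sqrt d$. Then $b(X)=0$ with probability at least $1-\gamma$, so Lemmas \ref{lem:noise} and \ref{lem:oracle} give $\norm{\A(X)-\bar X}\lesssim\tau_0\sqrt d\,\eta_\gamma$ with probability at least $1-2\gamma$. Their dependence assumption and their additional failure probability $O(d^2n\delta^{-1}e^{-\kappa n\varepsilon'})$ both disappear.
\end{remark}

\subsubsection{In-Expectation Analysis}

\begin{theorem}\label{thm:exp}
Assume \eqref{eq:n}. Let $X$ have rows with mean $\mu$ and $\sigma^2$-sub-Gaussian entries, with arbitrary dependence. Let $L\ge\log(e+1/\eta)$ and run Algorithm \ref{alg:mean} with $\tau=72\sigma\sqrt{dL}$. Then
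\[
\E\norm{\A(X)-\bar X}^2\lesssim d\sigma^2\eta^2L+e^{-2L}\frac{\norm\mu^2}{\tw(J)^2}.
\]
In particular, if $L=\log(e+1/\eta)$, the law of $X$ is in $\mathcal P(\rho,\sigma)$ and $\norm\mu_\infty\le\sigma\tw(J)$, then
\begin{equation}\label{eq:new}
\E\norm{\A(X)-\mu}^2\lesssim dv^2+d\sigma^2H(\eta)^2.
\end{equation}
\end{theorem}

This estimator does not use $\rho$. To compare \eqref{eq:new} with \eqref{eq:old}, take $d=\sigma=1$, $\rho=\sqrt n$, $\varepsilon=n^{-3/4}$ and $\delta=n^{-2}$. Even if it applied, the bound \eqref{eq:old} would diverge, while \eqref{eq:new} is of order $n^{-1/2}\log n$.

\subsection{Minimax Optimality}

Let $\mathcal Q_\gamma$ be the infimum of all $t$ for which some $(\varepsilon,\delta)$-DP estimator satisfies $\P(\norm{\A(X)-\mu}>t)\le\gamma$ for every law in $\mathcal P(\rho,\sigma)$. Let $\mathcal R_B$ be the minimax value of $\E\norm{\A(X)-\mu}^2$ over $(\varepsilon,\delta)$-DP estimators and over the laws in $\mathcal P(\rho,\sigma)$ with $\norm\mu_\infty\le B$. The following is our main result.

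\begin{theorem}\label{thm:minimax}
Fix $\omega>0$. Let $\delta\le n^{-1-\omega}$ and $n\varepsilon\ge C_\omega\Lambda$. For all $d\ge1$, $\sigma>0$ and $\rho\in[\sigma^2,\infty]$:
\begin{enumerate}[(a)]
\item For every $\gamma\in(0,1/4]$,
\[
\mathcal Q_\gamma\asymp_\omega(1+\eta)\,v\sqrt{d\log(1/\gamma)}+\sigma\sqrt d\,\eta_\gamma\sqrt{\log(e+1/\eta_\gamma)}.
\]
\item For every $B>0$ such that \eqref{eq:n} holds with $J=2\vee\log^*(B/\sigma)$,
\[
\mathcal R_B\asymp_\omega d\min\big\{B^2,\ v^2+\sigma^2\eta^2\log(e+1/\eta)\big\}.
\]
\end{enumerate}
Part (b) also holds, with $v^2=\sigma^2/n$, for the class of i.i.d.\ rows with $\sigma^2$-sub-Gaussian entries.
\end{theorem}

The condition in (b) covers all $B\le\sigma\tw(\lfloor e^{cn\varepsilon}\rfloor)$.

\begin{remark}
For i.i.d.\ rows, $B=\sigma$, $d\ge\Lambda$ and $\eta\le1$, the minimax risk is of order
\[
\frac{d\sigma^2}{n}+\frac{\sigma^2d^2\log(1/\delta)}{n^2\varepsilon^2}\,\log\Big(e+\frac{n\varepsilon}{\sqrt{d\log(1/\delta)}}\Big).
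\]
So the factor $\log n$ in the upper bound of \citet{CWZ21} is necessary whenever $\eta\le n^{-c}$.
\end{remark}

\begin{remark}
In mean square, the costs of dependence and privacy add. In part (a), their product dominates when $\eta\gg1$ and $v^2\log(1/\gamma)\gg\sigma^2$. The hard instance is a Gaussian model with one common factor. When the factor is large, the whole sample spreads out, and any private estimator must become less accurate in proportion.
\end{remark}

\subsection{Dependence on the Size of the Mean}

Theorem \ref{thm:prob} is uniform in $\mu$, so one may suspect that the term in $\norm\mu$ in \eqref{eq:old} and Theorem \ref{thm:exp} could be avoided by a better estimator. This is not so, even in the simplest model.

\begin{theorem}\label{thm:range}
Let $d=1$, $n\ge2$, $\delta\le1/(24n)$ and $R\ge1$. Suppose that an $(\varepsilon,\delta)$-DP estimator satisfies $\E|\A(X)-\mu|^2\le R\sigma^2$ for $X\sim\mathcal N(\mu\one_n,\sigma^2I_n)$ and all $|\mu|\le B$. Then
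\[
\log^*(B/\sigma)\le\log^*R+\tw(Cn)
\]
for an absolute integer $C$. In particular, $\sup_{\mu\in\R}\E|\A(X)-\mu|^2=\infty$ for every $(\varepsilon,\delta)$-DP estimator.
\end{theorem}

Together with Theorem \ref{thm:exp}, this nearly determines the price of a large range.

\begin{corollary}\label{cor:range}
Let $\ell:=\log^*\log^*(B/\sigma)\ge2$. Let $n_B$ be the least $n\ge24$ for which some $(1,n^{-2})$-DP estimator, given $n$ i.i.d.\ $\mathcal N(\mu,\sigma^2)$ observations, has mean squared error at most $\sigma^2$ for all $|\mu|\le B$. Then $\ell\lesssim n_B\lesssim\ell\log^2\ell$.
\end{corollary}

\section{User-Level DP Estimators for Dependent Data}\label{sec:user}

Suppose now that each of $n$ users holds $T$ rows, and that neighboring datasets may differ in all rows of one user. For $\rho_\star\le\rho\le n\rho_\star$, consider the $nT\times d$ matrices whose rows have mean $\mu$, whose columns satisfy $\LSI\rho$, and in which each user's part of each column satisfies $\LSI{\rho_\star}$. As in \citet{RA25}, we run the item-level estimator on the user averages. The next result, proven in Appendix \ref{app:user}, shows that this loses nothing.

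\begin{corollary}\label{cor:user}
Parts (a) and (b) of Theorem \ref{thm:minimax} hold for this class under user-level DP, with $v^2=\rho/(nT)$ and $\sigma^2=\rho_\star/T$.
\end{corollary}

For example, take the Gaussian random effects model $Y_{gut}=\mu+U_g+\epsilon_{ut}$. Let the group effects have variance $\sigma_U^2$, let groups have at most $n_\star$ users, and let each user's noise have covariance at most $\sigma_\epsilon^2I_T$. We may take $\rho=\sigma_U^2n_\star T+\sigma_\epsilon^2$ and $\rho_\star=\sigma_U^2T+\sigma_\epsilon^2$. For means in the range of Theorem \ref{thm:exp}, the mean squared error is at most of order
\[
\frac{\sigma_U^2n_\star}{n}+\frac{\sigma_\epsilon^2}{nT}+\Big(\sigma_U^2+\frac{\sigma_\epsilon^2}{T}\Big)\frac{\log(e+n\varepsilon)}{n^2\varepsilon^2}.
\]
In contrast to Corollary 5.10 of \citet{RA25}, the group size does not enter the privacy term.

\begin{remark}
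Fix $n\ge2C_0\Lambda/\varepsilon$ and all other parameters except $T$. Theorem \ref{thm:exp} with $J=2$ and $L=\log(e+1/\eta)+\log T$ shows that the mean squared error tends to zero as $T\to\infty$, for every fixed $\mu$. The error floor discussed in Remark 5.7 of \citet{RA25} is thus not inherent at this number of users.
\end{remark}

\section{Final remarks}

We have found the minimax rate of private mean estimation under log-Sobolev dependence, from independent to arbitrarily dependent observations. The results have three limits. They concern the central model only. The estimator needs an upper bound on $\sigma$, and for Theorem \ref{thm:prob} also on $v$. The lower bounds use the freedom that the model leaves between columns, so smaller classes may allow faster rates. The local model and the exact cost of adapting to an unknown scale are natural next questions.

\appendix

\section{Auxiliary Results}\label{app:aux}

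\begin{theorem}[\citealp{BGL14}, Chapter 5]\label{thm:lsi}\hfill
\begin{enumerate}[(a)]
\item The image of an $\LSI\rho$ law under a $K$-Lipschitz map satisfies $\LSI{K^2\rho}$. An $\LSI\rho$ law on $\R$ is $\rho$-sub-Gaussian.
\item A product of $\LSI\rho$ laws satisfies $\LSI\rho$.
\item A density $e^{-V}$ with $\nabla^2V\succeq I/\rho$ satisfies $\LSI\rho$. So does a Gaussian law with covariance at most $\rho I$.
\item If $\nu$ satisfies $\LSI\rho$ and $k_1\le d\nu'/d\nu\le k_2$, then $\nu'$ satisfies $\LSI{\rho k_2/k_1}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Interior points; \citealp{MT07,CLNSS23}]\label{thm:ip}
Let $\mathcal Y$ be a finite totally ordered set with $|\mathcal Y|\ge4$, and let
\[
N\varepsilon\ge C\min\big\{\log(|\mathcal Y|/\delta),\ \log^*|\mathcal Y|\cdot\log^2(\log^*|\mathcal Y|/\delta)\big\}.
\]
There is an $(\varepsilon,\delta)$-DP algorithm that, on every $D\in\mathcal Y^N$, returns a point of $[\min D,\max D]$ with probability at least $1-\delta$.
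\end{theorem}

The first bound comes from the exponential mechanism with score $\#\{k:D_k\le y\}\wedge\#\{k:D_k\ge y\}$. The second is due to \citet{CLNSS23}, and we use it only to enlarge the range of $J$.

\begin{lemma}\label{lem:dp}
Let $\A$ be $(\varepsilon,\delta)$-DP.
\begin{enumerate}[(a)]
\item If $x,x'$ differ in $k$ rows, then $\A(x),\A(x')$ are $(k\varepsilon,ke^{(k-1)\varepsilon}\delta)$-close.
\item Let random matrices $X,X'$ differ in at most $N$ rows, and let $S$ be a random set. If $(X,X',N,S)$ is independent of the coins of $\A$, then for all real $g>0$,
\[
\P(\A(X)\in S)\le\P(N>g)+e^{g\varepsilon}\big(\P(\A(X')\in S)+g\delta\big).
\]
\item If two $(\varepsilon,\delta)$-close variables are each modified with probability at most $\beta$, the results are $(\varepsilon,\delta+(1+e^\varepsilon)\beta)$-close.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), iterate the definition. For (b), condition on $(X,X',N,S)$ and apply (a) on $\{N\le g\}$. For (c), each probability in the definition moves by at most $\beta$.
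\end{proof}

\begin{lemma}\label{lem:tail}
Write $Y\in\mathcal G(s)$ if $\E e^{Y^2/(4s^2)}\le\sqrt2$.
\begin{enumerate}[(a)]
\item A centered $s^2$-sub-Gaussian variable is in $\mathcal G(s)$.
\item If $Y_1,\dots,Y_k\in\mathcal G(s)$, with any dependence, then $(\frac1k\sum_iY_i^2)^{1/2}\in\mathcal G(s)$.
\item If $Y\in\mathcal G(s)$ and $t\ge0$, then $\P(|Y|\ge t)\le\sqrt2e^{-t^2/(4s^2)}$ and $\E[Y^2\ind{|Y|>t}]\le12s^2e^{-t^2/(8s^2)}$. In particular, $\P(|Y|>3s\sqrt{\log(1/\gamma)})\le\gamma/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=1$. For (a), take an independent $G\sim\mathcal N(0,1)$. Then $\E e^{Y^2/4}=\E e^{GY/\sqrt2}\le\E e^{G^2/4}=\sqrt2$. Part (b) is Jensen's inequality. Part (c) follows from Markov's inequality and $y^2\ind{|y|>t}\le8e^{y^2/8}e^{(y^2-t^2)/8}$.
\end{proof}

\section{Proofs of Section \ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
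If $d\le\Lambda$, let $\xi_0$ have density proportional to $e^{-\varepsilon\norm z/2}$. By the triangle inequality, $u+\xi_0$ and $u'+\xi_0$ are $(\varepsilon/2,0)$-close. The variable $\varepsilon\norm{\xi_0}/2$ is Gamma$(d,1)$, so it exceeds $2d+2t$ with probability at most $2^de^{-d-t}\le e^{-t}$.

If $d>\Lambda$, let $\xi_0\sim\mathcal N(0,s^2I_d)$ with $s=4\sqrt{\log(10/\delta)}/\varepsilon$. Then $u+\xi_0$ and $u'+\xi_0$ are $(\varepsilon/2,\delta/8)$-close \citep[Theorem A.1]{DR14}. By Gaussian concentration, $\norm{\xi_0}\le s(\sqrt d+\sqrt{2t})$ with probability at least $1-e^{-t}$. Note that $\sqrt{\Lambda t}\le\sqrt{d\Lambda}+t$.

In both cases $\P(\norm{\xi_0}>k(t))\le e^{-t}$ for all $t\ge0$, where $k(t):=C(n\eta+t/\varepsilon)$. Set $\xi:=\xi_0\ind{\norm{\xi_0}\le k(\log(8/\delta))}$. Closeness follows from Lemma \ref{lem:dp}(c) with $\beta=\delta/8$. The second moment follows by integration, since $n\eta\ge1/\varepsilon$. Finally, $\norm\xi\le k(\log(3/\gamma)\wedge\log(8/\delta))\lesssim n\eta_\gamma$ with probability at least $1-\gamma/3$.
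\end{proof}

\section{Proofs of Section \ref{sec:radius}}\label{app:radius}

\begin{proof}[Proof of Lemma \ref{lem:radius}]
The replacement in Line 5 is admissible, which proves the first claim.

Fix $\pi$. Changing one row changes at most two of the $y_i$. Changing one $y_i$ shifts a block of order statistics by one place, so it replaces at most one element of the multiset $D$. Moreover, $|D|\ge n/40$. For large $C_0$, Theorem \ref{thm:ip} therefore applies, and Lines 1--4 are $(\varepsilon/2,3\delta/20)$-DP by Lemma \ref{lem:dp}(a).

We next show that, for every $x$, Line 5 acts with probability at most $\delta/10$. Let $\hat q_j:=\frac1n\#\{i:y_i\le j\}$. Its expectation is $q_j$, and a transposition of $\pi$ changes it by at most $2/n$. The bounded differences inequality for permutations \citep{M79} gives $\P(|\hat q_j-q_j|>1/40)\le2e^{-cn}$.

Let $j_-$ be the largest index with $q_{j_-}<3/4$ and $j_+$ the smallest with $q_{j_+}>7/8$. Except with probability $4e^{-cn}\le\delta/20$, we have $\hat q_{j_-}<0.8$ and $\hat q_{j_+}>0.85$. Except with probability $\delta/20$, Line 4 returns an interior point $\hj$ of $D$, and then $\hat q_{\hj}\ge0.8$ and $\hat q_{\hj-1}<0.85$. On both events, monotonicity gives $\hj>j_-$ and $\hj-1<j_+$. This means that $\hj$ is admissible.

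By Lemma \ref{lem:dp}(c), the whole algorithm is $(\varepsilon/2,3\delta/20+3\delta/10)$-DP.
\end{proof}

\section{Proofs of Section \ref{sec:mean}}\label{app:mean}

\subsection{Proof for the Mean Estimator}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
\textit{Sensitivity.} Let $j\le J$ satisfy $q_j(x)\ge3/4$, and write $r=r_j$. Since $w_i\ge2N_i/n-1$,
\begin{equation}\label{eq:W}
W\ge n(2q_j(x)-1)\ge n/2.
\end{equation}
Let $x'$ differ from $x$ in row 1, and mark its quantities by primes. For $i\ne1$ we have $|w_i-w_i'|\le4/n$. Thus $|W-W'|\le5$ and $\sum_{i\ne1}w_i\wedge w_i'\ge W-5>0$. So some common row has positive weight in both datasets. Translate both datasets so that this row is the origin.

Two rows of positive weight in the same dataset each have more than $n/2$ neighbors. They share a neighbor and are within $2r$ of each other. Hence all rows of positive weight have norm at most $2r$, and $\norm{\sum_iw_ix_i-\sum_iw_i'x_i'}\le2r(4+2)=12r$. It follows that
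\[
\norm{m_j(x)-m_j(x')}\le\frac{12r+|W-W'|\,\norm{m_j(x')}}{W}\le\frac{22r}{W}\le\frac{44r}{n}.
\]

\textit{Privacy.} Fix a set $S$. Let $f_x(j)$ be the probability that Line 3 of Algorithm \ref{alg:mean}, run on $x$ with index $j$, returns a point of $S$. By Lemma \ref{lem:noise},
\[
f_x(j)\le\big(1\wedge e^{\varepsilon/2}f_{x'}(j)\big)+\delta/2
\]
for every $j$ that is admissible for $x$; for $j=J+1$ this is trivial. The index $\hj(x)$ is always admissible for $x$. It is $(\varepsilon/2,\delta/2)$-close to $\hj(x')$, and the bracket takes values in $[0,1]$. Therefore $\E f_x(\hj(x))\le e^{\varepsilon}\E f_{x'}(\hj(x'))+\delta$.

\textit{Part (a).} Let $f$ be the fraction of rows with $\norm{x_i-\mu}>\tau\tw(j)$. The remaining rows are within $r_j$ of each other, so $(1-f)^2\le q_j\le q_{\hj-1}\le7/8$. Hence $f\ge1/16$ and $b\ge\tau\tw(j)/16$.

\textit{Part (b).} Suppose first that $b<\tau/16$. Then $\hj=0$ by (a), and $O:=\{i:\norm{x_i-\mu}>\tau\}$ has fewer than $n/16$ elements. All rows outside $O$ have weight one. Every row of positive weight has a neighbor outside $O$, so $\norm{m_0-\mu}\le3\tau$. Using $\sum_iw_i(m_0-x_i)=0$, we get
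\[
\norm{m_0-\bar x}=\Big\|\frac1n\sum_{i\in O}(1-w_i)(m_0-x_i)\Big\|\le\frac1n\sum_{i\in O}(3\tau+\norm{x_i-\mu})\le4b.
\]
Suppose now that $b\ge\tau/16$. Then $\norm{\bar x-\mu}\le\frac1n\sum_i\norm{x_i-\mu}\le\tau+b\le17b$. If $\hj\le J$, then \eqref{eq:W} gives $\norm{m_{\hj}-\mu}\le34b$, so $\norm{m_{\hj}-\bar x}\le51b$. If $\hj=J+1$, the output is $0$ and $\norm{\bar x}\le17b+\norm\mu$. Adding the noise term when $\hj\le J$ finishes the proof.
\end{proof}

\subsection{Proofs of Theoretical Guarantees}

\begin{proof}[Proof of Theorem \ref{thm:prob}]
The quantity $b$ involves all columns at once, so we first bound it by functions of single columns. Let $L:=\log(e+1/\eta_\gamma)$, $t:=\tau/(2\sqrt d)\ge4\sigma\sqrt L$ and
\[
z_{il}:=(|X_{il}-\mu_l|-t)_+,\qquad F_l:=\Big(\frac1n\sum_{i=1}^nz_{il}^2\Big)^{1/2}.
\]
We have $\norm{X_i-\mu}\le\tau/2+\norm{z_i}$. So $\norm{X_i-\mu}>\tau$ implies $\norm{X_i-\mu}\le2\norm{z_i}$. By the Cauchy-Schwarz inequality, $b(X)\le\frac2n\sum_i\norm{z_i}\le2\norm F$.

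By Lemma \ref{lem:tail}(c), $\E F_l\le(\E F_l^2)^{1/2}\le4\sigma e^{-L}$. We claim that $(F_l-\E F_l)_+\in\mathcal G(v)$. If $v^2=\rho/n$, this follows from Theorem \ref{thm:lsi}(a), because $F_l$ is an $n^{-1/2}$-Lipschitz function of column $l$. If $v=\sigma$, then $F_l\in\mathcal G(\sigma)$ by Lemma \ref{lem:tail}(b), which suffices.

Apply Lemma \ref{lem:tail}(b) and (c) across columns, both to these variables and to the coordinates of $\bar X-\mu$. Together with Lemma \ref{lem:noise}, this shows that with probability at least $1-\gamma$,
\[
b(X)\le8\sigma\sqrt d\,e^{-L}+6v\sqrt{d\log(1/\gamma)},\qquad\norm{\bar X-\mu}\le3v\sqrt{d\log(1/\gamma)},\qquad\norm\xi\le Cn\eta_\gamma.
\]
On this event $b(X)<\tau/16$, so $\hj=0$. Since $e^{-L}\le\eta_\gamma$, Lemma \ref{lem:oracle}(b) yields
\[
\norm{\A(X)-\mu}\lesssim v\sqrt{d\log(1/\gamma)}+\sigma\sqrt d\,\eta_\gamma+\tau\eta_\gamma.
\]
The right side is $O(\Delta_\gamma)$, because $n\varepsilon\ge\Lambda$ gives $\eta_\gamma\le1+\eta$.
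\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Let $S_i:=\norm{X_i-\mu}/(\sigma\sqrt d)$ and $S:=(\frac1n\sum_iS_i^2)^{1/2}$. By Lemma \ref{lem:tail}, all these variables are in $\mathcal G(1)$. Jensen's inequality and Lemma \ref{lem:tail}(c) give
\[
\E\,b(X)^2\le\frac{d\sigma^2}{n}\sum_{i=1}^n\E\big[S_i^2\ind{S_i>72\sqrt L}\big]\le12d\sigma^2e^{-2L}\le12d\sigma^2\eta^2.
\]
Also $b(X)\le\sigma\sqrt d\,S$. Hence Lemma \ref{lem:oracle}(a) shows, for $0\le j\le J$, that
\[
\P(\hj>j)\le\P\big(S\ge\tfrac92\sqrt L\tw(j)\big)\le\sqrt2\,e^{-5L\tw(j)^2}\le\frac{\sqrt2\,e^{-2L}}{\tw(j+1)^3}.
\]
The last step uses $5L\tw(j)^2\ge2L+3\tw(j)$. It follows that
\[
\E\big[\tw(\hj)^2\ind{\hj\le J}\big]\le1+\sum_{j\ge0}\frac{\sqrt2}{\tw(j+1)}\lesssim1,\qquad\P(\hj=J+1)\lesssim\frac{e^{-2L}}{\tw(J)^2}.
\]
Square Lemma \ref{lem:oracle}(b) and take expectations. As $\xi$ is independent of $\hj$, the noise contributes $O(\tau^2\eta^2)=O(d\sigma^2\eta^2L)$. This proves the first claim. For \eqref{eq:new}, use $e^{-L}\le\eta$, $\norm\mu^2\le d\sigma^2\tw(J)^2$ and $\E\norm{\bar X-\mu}^2\le dv^2$.
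\end{proof}

\subsection{A Tracing Lemma}

In this and the next subsection we work under the hypotheses of Theorem \ref{thm:minimax}. Put $a:=\omega/(2+2\omega)<1/2$. The condition $\delta\le n^{-1-\omega}$ gives
\begin{equation}\label{eq:delta}
n\delta^{1-a}\le\delta^a\le n^{-a}.
\end{equation}
Since $n\ge C_\omega$, we can make the right side as small as we like.

Let $h(u):=\cos^2(\pi u/2)\ind{|u|\le1}$, the density familiar from the van Trees inequality. For $p\in(0,1]$, $K>0$ and an integer $m\ge1$, consider the following experiment.
\begin{enumerate}
\item Draw $U_0,\dots,U_m\in[-1,1]^d$ with i.i.d.\ entries of density $h$. Set $V_j:=KU_0+U_j$ for $j\in[m]$.
\item Independently, draw i.i.d.\ labels $I_1,\dots,I_n$. A label is $0$ with probability $1-p$ and is otherwise uniform on $[m]$.
\item Given these variables, draw independent rows: $X_i\sim Q_0$ if $I_i=0$, and $X_i\sim Q(\cdot\mid V_{I_i})$ otherwise.
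\end{enumerate}
Here $Q_0$ is any fixed law and $Q$ any fixed Markov kernel.

\begin{lemma}\label{lem:trace}
There are $c_*\in(0,1)$ and $d_0$, depending only on $\omega$, such that for $d\ge d_0$ and each $p\in(0,1]$ there is an $m$ with the following property. Let $K\ge16$ and $Kp\le c_*\eta$, and suppose that $K=16$ or $p=1$. Then for all $Q_0,Q$ and every $(\varepsilon,\delta)$-DP estimator $\A$,
\[
\P\big(\norm{\A(X)-KU_0}\ge K\sqrt d/8\big)\ge0.7.
\]
On this event also $\norm{\A(X)-\bar V}\ge K\sqrt d/16$, where $\bar V:=\frac1m\sum_jV_j$.
\end{lemma}

\begin{proof}
The last claim holds because $\norm{\bar V-KU_0}\le\sqrt d\le K\sqrt d/16$. For the first, we show that privacy limits the correlation of the output with each $U_j$, $j\ge1$, and then transfer this limit to $U_0$.

\textit{Parameters.} Let $\zeta:=1/600$, $c_1:=(\zeta/16)^2$, $c_2:=ae^{-1-1/a}$ and $c_*:=\zeta c_2\sqrt{c_1}/2$. Put
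\[
\lambda:=(c_1d)\wedge\Lambda,\qquad g:=a\lambda/\varepsilon,\qquad m:=\lceil np\varepsilon/(c_2\lambda)\rceil.
\]
Take $d_0\ge1/c_1$, so that $1\le\lambda\le n\varepsilon$. Then $m\le2n\varepsilon/(c_2\lambda)$, whence $m\le2n/c_2$ and $mg\le n/c_2$. We also have
\begin{equation}\label{eq:Km}
Km\sqrt\lambda\le\zeta\sqrt d.
\end{equation}
Indeed, if $np\varepsilon\ge c_2\lambda$, the left side is at most $2c_*n\varepsilon\eta/(c_2\sqrt\lambda)$, and \eqref{eq:Km} follows from $\lambda\ge c_1(d\wedge\Lambda)$. Otherwise $m=1$ and $p<1$. Then $K=16$, and \eqref{eq:Km} follows from $\lambda\le c_1d$.

Let $\psi(u):=-h'(u)/h(u)=\pi\tan(\pi u/2)$ on $(-1,1)$. For $U\sim h$, direct integration gives $\E\psi(U)^2=\pi^2$ and $\E[U\psi(U)]=1$. Let $\bar\psi:=\psi\,\ind{|\psi|\le\sqrt{d/\lambda}}$. Both $\psi(U)$ and $\bar\psi(U)$ are centered by symmetry, and
\begin{equation}\label{eq:trunc}
\E|\psi(U)-\bar\psi(U)|\le\pi^2\sqrt{\lambda/d}.
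\end{equation}
We apply these functions to vectors coordinatewise. Define
\[
Y:=\Pi_{[-1,1]^d}(\A(X)/K),\qquad Z_j:=\langle Y,\bar\psi(U_j)\rangle\quad(j\in[m]).
\]

\textit{Privacy bounds every $Z_j$.} Let $X'$ be $X$ with all rows of label $j$ set to zero. Then $X'$ is independent of $U_j$. Given $\A(X')$, the statistic $Z_j$ computed from $\A(X')$ is a sum of independent centered terms. They are bounded by $\sqrt{d/\lambda}$ and have total variance at most $\pi^2d$. By Bernstein's inequality \citep[Theorem 2.10]{BLM13}, this sum exceeds $6\sqrt{d\lambda}$ with probability at most $e^{-\lambda}$.

The number $N$ of rows with label $j$ is binomial with mean $np/m\le c_2g/a$. The Chernoff bound gives $\P(N>g)\le(ec_2/a)^g=e^{-\lambda/\varepsilon}\le e^{-\lambda}$. By Lemma \ref{lem:dp}(b) and a union bound,
\[
\P\Big(\max_jZ_j>6\sqrt{d\lambda}\Big)\le2me^{-(1-a)\lambda}+mg\delta^{1-a}.
\]
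By \eqref{eq:delta}, the second term is at most $n^{-a}/c_2$. If $\lambda=\Lambda$, the first is at most $4n^{-a}/c_2$. If $\lambda=c_1d$, it is at most $2\sqrt d\,e^{-c_1d/2}$ by \eqref{eq:Km}. For large $C_\omega$ and $d_0$, the sum is therefore at most $0.1$.

\textit{Transfer to $U_0$.} Let $D:=\sum_{j=1}^m\psi(U_j)-\psi(U_0)/K$. Given $V=(V_1,\dots,V_m)$, the coordinates of $KU_0$ are independent, and the $l$-th has density proportional to
\[
f_l(t)=h(t/K)\prod_{j=1}^mh(V_{jl}-t).
\]
This function is nonnegative, continuously differentiable and compactly supported, and $D_l=(f_l'/f_l)(KU_{0l})$. Since $\int f_l'=0$, the $D_l$ are independent and centered given $V$. Moreover, $Y$ is independent of $U_0$, and hence of $D$, given $V$. Thus
\[
\E\langle Y,D\rangle^2=\sum_{l=1}^d\E[Y_l^2D_l^2]\le\pi^2d(m+K^{-2})\le2\pi^2m^2d\lambda.
\]
By the definition of $D$,
\[
\frac{\langle Y,\psi(U_0)\rangle}{K}=\sum_{j=1}^mZ_j+\Big[\sum_{j=1}^m\langle Y,(\psi-\bar\psi)(U_j)\rangle-\langle Y,D\rangle\Big].
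\]
By \eqref{eq:trunc} and the previous display, the bracket has expected absolute value at most $(\pi^2+\sqrt2\pi)m\sqrt{d\lambda}\le14.4\,m\sqrt{d\lambda}$. By Markov's inequality it is at most $144\,m\sqrt{d\lambda}$ with probability at least $0.9$. Combining this with the bound on the $Z_j$ and with \eqref{eq:Km}, we obtain with probability at least $0.8$ that
\[
\langle Y,\psi(U_0)\rangle\le150Km\sqrt{d\lambda}\le d/4.
\]

\textit{Conclusion.} For large $d_0$, the law of large numbers gives $\langle U_0,\psi(U_0)\rangle\ge3d/4$ and $\norm{\psi(U_0)}\le4\sqrt d$ with probability at least $0.9$. On both events $\langle U_0-Y,\psi(U_0)\rangle\ge d/2$, so $\norm{Y-U_0}\ge\sqrt d/8$. Finally $\norm{\A(X)-KU_0}\ge K\norm{Y-U_0}$, because $U_0\in[-1,1]^d$.
\end{proof}

\subsection{Proof of Minimax Optimality}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The upper bound in (a) is Theorem \ref{thm:prob}. In (b), use the better of Algorithm \ref{alg:mean} and the constant estimator $0$, and apply Theorem \ref{thm:exp}. For i.i.d.\ rows, combine its first claim with $\E\norm{\bar X-\mu}^2\le d\sigma^2/n$.

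For the lower bounds, scale so that $\sigma=1$. Then $v\le1\le nv^2\le\rho$. We construct families of laws whose columns satisfy $\LSI{6\rho}$ and whose entries satisfy $\LSI6$. Dividing the data by $\sqrt6$ puts them in $\mathcal P(\rho,1)$. We say that a family \textit{forces} $s$ if every $(\varepsilon,\delta)$-DP estimator has $\P(\norm{\A(X)-\mu}\ge s\sqrt d)>\gamma$ under some member. It suffices to prove this inequality on average over a random member.

\textit{Step 1: the statistical term.} Let all columns of $X$ equal one vector with law $\mathcal N(t\one_n,\Sigma)$, where $\Sigma=I_n+(v^2-1/n)\one_n\one_n^\top$. This matrix has operator norm $nv^2$ and diagonal entries at most $2$. The column average is sufficient for $t$ and has law $\mathcal N(t,v^2)$. Choose $z$ with $\P(\mathcal N(0,1)>z)=3\gamma/2$. Every test between $t=zv$ and $t=-zv$ errs with probability at least $3\gamma/2$ under one of them. Testing by the sign of $\langle\A(X),\one_d\rangle$ shows that this pair forces $zv\gtrsim v\sqrt{\log(1/\gamma)}$.

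\textit{A perturbation of the Gaussian tail.} The next two steps use the following laws. For $p\le1/2$ and $G\sim\mathcal N(0,1)$, define $t_p$ by $\P(|G|\ge t_p)=p$. For $u\in[-1,1]^d$, let $\tilde Q_u$ have independent coordinates. Coordinate $l$ is the product of a random sign with mean $u_l$ and an independent copy of $|G|$ conditioned on $|G|\ge t_p$. Put
\[
P_u:=(1-p)\,\mathcal N(0,I_d)+p\,\tilde Q_u.
\]
Coordinate $l$ of $P_u$ has density
\[
1-p+(1+u_l\operatorname{sign}y)\ind{|y|\ge t_p}\in[1/2,3]
\]
with respect to $\mathcal N(0,1)$. The same bounds hold for any mixture of the $P_u$. By Theorem \ref{thm:lsi}(b) and (d), i.i.d.\ rows from such a mixture have $\LSI6$ entries and columns. The mean of $P_u$ is $\alpha_pu$, where $\alpha_p:=\E[|G|\ind{|G|\ge t_p}]\ge pt_p\gtrsim H(p)$.

\textit{Step 2: two points.} Let $\eta':=\eta_\gamma-\eta\in[1/(n\varepsilon),1]$, $g:=an\eta'$ and $p:=a\eta'/10$. Samples of size $n$ from $P_{\one_d}$ and $P_{-\one_d}$ can be coupled to differ in at most $N$ rows, where $\E N=g/10$. Suppose that the sign of $\langle\A(X),\one_d\rangle$ distinguishes them with both error probabilities at most $\gamma$. We have $g\le n$ and $e^{g\varepsilon}=\gamma^{-a}\wedge\delta^{-a}$. So Lemma \ref{lem:dp}(b) and \eqref{eq:delta} give
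\[
\tfrac34\le1-\gamma\le\tfrac1{10}+\gamma^{1-a}+n\delta^{1-a}\le\tfrac1{10}+\tfrac12+n^{-a}.
\]
This is false for large $C_\omega$. Hence the pair forces $\alpha_p\gtrsim_\omega H(\eta')$.

If $d<d_0$, then $\eta\le d_0\eta'\le d_0$, and Steps 1 and 2 already give $\Delta_\gamma$. From now on let $d\ge d_0$.

\textit{Step 3: the case $c_*\eta<16$.} Run the experiment of Lemma \ref{lem:trace} with $K=16$, $p=c_*\eta/32$, $Q_0=\mathcal N(0,I_d)$ and $Q(\cdot\mid w)=\tilde Q_{w/17}$. Given $U=(U_0,\dots,U_m)$, the rows are i.i.d.\ from $\frac1m\sum_jP_{V_j/17}$, which has mean $\alpha_p\bar V/17$. Applying the lemma to $17\A/\alpha_p$ shows that this family forces $\alpha_p/17\gtrsim_\omega H(\eta)$.

\textit{Step 4: the case $c_*\eta\ge16$.} Take $K=c_*\eta$, $p=1$ and $Q(\cdot\mid w)=\mathcal N(w,2I_d)$. Given $U$, the rows are i.i.d.\ with mean $\bar V$. The density $f$ of an entry is a mixture of Gaussians of variance $2$ whose centers lie in an interval of length $2$. So the posterior variance $s^2(y)$ of the center, given the value $y$, is at most $1$, and
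\[
-(\log f)''(y)=\tfrac12-\tfrac14s^2(y)\ge\tfrac14.
\]
Entries and columns therefore satisfy $\LSI4$. By Lemma \ref{lem:trace}, this family forces $K/16\gtrsim_\omega H(\eta)$.

\textit{Step 5: the product term.} It remains to force $\eta v\sqrt{\log(1/\gamma)}$ up to a constant. Step 1 does so if $c_*\eta<32$, and Steps 3 and 4 do so if $\gamma>e^{-4}$. Assume therefore that $c_*\eta\ge32$ and $z:=\frac12\sqrt{\log(1/\gamma)}\ge1$.

Draw $U$ and the labels $I$ as in Lemma \ref{lem:trace} with $p=1$. Independently draw $Z\sim\mathcal N(0,1)$ and i.i.d.\ $G_i\sim\mathcal N(0,I_d)$. Set
\[
\mu:=c_*\eta vz\,U_0,\qquad X_i:=\mu+vZ\,U_{I_i}+G_i.
\]
Given $(U,I)$, the matrix $X$ is Gaussian and its rows have mean $\mu$. Each column has covariance $I_n+v^2uu^\top$ for some $u\in[-1,1]^n$. This matrix has operator norm at most $2\rho$ and diagonal entries at most $2$. These conditional laws form our family.

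Now condition instead on $Z=y\in[z,2z]$. Then $X$ follows the experiment of Lemma \ref{lem:trace} with $K=c_*\eta z/y\in[16,c_*\eta]$ and $Q(\cdot\mid w)=\mathcal N(vyw,I_d)$. Here we use that $m$ does not depend on $K$. The lemma, applied to $\A/(vy)$, gives $\norm{\A(X)-\mu}\ge c_*\eta vz\sqrt d/8$ with conditional probability at least $0.7$. Moreover,
\[
0.7\,\P(z\le Z\le2z)\ge0.7\,\frac{ze^{-2z^2}}{\sqrt{2\pi}}\ge0.7\sqrt{\frac{\gamma}{2\pi}}>\gamma.
\]
So the family forces $c_*\eta vz/8$. Since $H(\eta_\gamma)\le H(\eta)+H(\eta')$, Steps 1--5 prove (a).

\textit{Mean squared error.} Take $\gamma=1/4$. In each of Steps 1--4, a family that forces $s$ has $\norm\mu_\infty\le17s$. Multiplying the data by $1\wedge B/(17s)$ preserves the log-Sobolev bounds and ensures $\norm\mu_\infty\le B$. Hence $\mathcal R_B\gtrsim d(B\wedge s)^2$ for each such $s$, and the largest of them is $\gtrsim_\omega v+H(\eta)$. This proves (b). When $\rho=1$, the families of Steps 1--4 all have i.i.d.\ rows, which proves the last assertion.
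\end{proof}

\subsection{Proofs for the Size of the Mean}

\begin{proof}[Proof of Theorem \ref{thm:range}]
We give the estimator observations with very different noise levels. The size of its error then reveals an interior point of these levels, which privacy forbids.

Let $\sigma=1$. By the Ramsey bound of \citet{ER52}, there is an $S\le\tw(C'n)$ such that every coloring of the $n$-subsets of $[S]$ with at most $n$ colors has a monochromatic set of size $61n$. Put
\[
j_0:=\log^*(R\vee16(n+1)),\qquad t_s:=\tw(j_0+2s).
\]
Then $t_s\ge R\vee16(n+1)$ and $t_{s+1}=2^{2^{t_s}}\ge e^{t_s^3}$. We will show that $B<3t_S$. This gives $\log^*B\le j_0+2S+1$ and hence the theorem.

Suppose that $B\ge3t_S$. Draw independent $\mu\sim\mathcal N(0,t_S^2)$ and $G_1,\dots,G_n\sim\mathcal N(0,1)$. For a tuple $\mathbf s=(s_1<\dots<s_n)$ in $[S]$, define
\[
X_i^{\mathbf s}:=\mu+t_{s_i}G_i,\qquad Z^{\mathbf s}:=4\sqrt{n+1}\,|\A(X^{\mathbf s})-\mu|.
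\]

\textit{The error is not too small.} Given $X^{\mathbf s}$ and the output, $\mu$ is Gaussian with variance at least $t_{s_1}^2/(n+1)$. Bounding its density gives $\P(Z^{\mathbf s}\le t_{s_1})\le1/(2\sqrt{2\pi})<1/4$.

\textit{The error is not too large.} We have $\P(|\mu|>B)\le1/8$. Condition on a value $\mu\in[-B,B]$, and write $t=t_{s_n}$. By Markov's inequality, $\norm{X^{\mathbf s}-\mu\one_n}^2\le16nt^2$ with probability at least $15/16$. On this set, the density of $X^{\mathbf s}$ with respect to $\mathcal N(\mu\one_n,I_n)$ is at most $e^{8nt^2}$. The assumed risk bound and Markov's inequality yield
\[
\P(Z^{\mathbf s}>t_{s_n+1}\mid\mu)\le\frac1{16}+e^{8nt^2}\,\frac{16(n+1)R}{t_{s_n+1}^2}\le\frac1{16}+t^2e^{-3t^3/2}\le\frac18.
\]

\textit{Contradiction.} We have shown that $Z^{\mathbf s}\in(t_{s_1},t_{s_n+1}]$ with probability at least $1/2$. So there is an $i\in[n-1]$ with
\[
\P\big(Z^{\mathbf s}\in(t_{s_i},t_{s_{i+1}+1}]\big)\ge\frac1{2n}.
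\]
Color $\mathbf s$ by the least such $i$, and take a monochromatic set of size $61n$ and color $i$. Fix its $i-1$ smallest and its $n-i-1$ largest elements. From the remaining elements form $30n$ disjoint pairs of consecutive ones. Placing pair $k$ in positions $i$ and $i+1$ gives a tuple $\mathbf s^k$ and an interval $E_k=(t_{s^k_i},t_{s^k_{i+1}+1}]$. These intervals are disjoint.

The datasets $X^{\mathbf s^k}$ and $X^{\mathbf s^1}$ differ in at most two rows. Applying Lemma \ref{lem:dp}(a) conditionally on $(\mu,G)$ gives
\[
\frac1{2n}\le\P(Z^{\mathbf s^k}\in E_k)\le e^2\,\P(Z^{\mathbf s^1}\in E_k)+2e\delta.
\]
As $2e\delta\le1/(4n)$, we obtain $\P(Z^{\mathbf s^1}\in E_k)\ge1/(4e^2n)>1/(30n)$ for all $30n$ values of $k$. These probabilities sum to more than one, which is impossible.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:range}]
Theorem \ref{thm:range} with $R=1$ gives $\log^*(B/\sigma)\le\tw(Cn_B)$, so $\ell\le Cn_B$. For the upper bound take $J=\log^*(B/\sigma)$, so that $\log^*J=\ell$. Condition \eqref{eq:n} holds if $n\ge C_0\ell\log^2(\ell n^2)$, and hence for $n=\lceil C\ell\log^2\ell\rceil$ with large $C$. By \eqref{eq:new}, the risk is $O(\sigma^2(1/n+\log(e+n)/n^2))$, which is at most $\sigma^2$ for large $C$.
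\end{proof}

\section{Proofs of Section \ref{sec:user}}\label{app:user}

\begin{proof}[Proof of Corollary \ref{cor:user}]
Taking user averages is a $T^{-1/2}$-Lipschitz map, both on a column and on one user's part of it. By Theorem \ref{thm:lsi}(a), the matrix of averages has a law in $\mathcal P(\rho/T,\sqrt{\rho_\star/T})$. Changing one user changes one of its rows. This gives the upper bounds.

For the lower bounds, take the families from the proof of Theorem \ref{thm:minimax} for this class. Their columns satisfy $\LSI{\rho/T}$ and their entries satisfy $\LSI{\rho_\star/T}$. Give user $i$ exactly $T$ copies of row $i$. This map is $\sqrt T$-Lipschitz, so the resulting laws belong to the user-level class. Composing it with a user-level DP estimator gives an item-level DP estimator with the same error.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2019)]{ALMM19} N.~Alon, R.~Livni, M.~Malliaris and S.~Moran. Private PAC learning implies finite Littlestone dimension. \textit{STOC}, 2019.

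\bibitem[Ashtiani and Liaw(2022)]{AL22} H.~Ashtiani and C.~Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. \textit{COLT}, 2022.

\bibitem[Bakry et~al.(2014)]{BGL14} D.~Bakry, I.~Gentil and M.~Ledoux. \textit{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Barber and Duchi(2014)]{BD14} R.~F. Barber and J.~Duchi. Privacy and statistical risk: formalisms and minimax bounds. arXiv:1412.4451, 2014.

\bibitem[Boucheron et~al.(2013)]{BLM13} S.~Boucheron, G.~Lugosi and P.~Massart. \textit{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Bun et~al.(2014)]{BUV14} M.~Bun, J.~Ullman and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \textit{STOC}, 2014.

\bibitem[Bun et~al.(2015)]{BNSV15} M.~Bun, K.~Nissim, U.~Stemmer and S.~Vadhan. Differentially private release and learning of threshold functions. \textit{FOCS}, 2015.

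\bibitem[Cai et~al.(2021)]{CWZ21} T.~T. Cai, Y.~Wang and L.~Zhang. The cost of privacy: optimal rates of convergence for parameter estimation with differential privacy. \textit{Annals of Statistics} 49, 2021. Revised version: arXiv:1902.04495.

\bibitem[Cai et~al.(2023)]{CWZ23} T.~T. Cai, Y.~Wang and L.~Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.

\bibitem[Cohen et~al.(2023)]{CLNSS23} E.~Cohen, X.~Lyu, J.~Nelson, T.~Sarl\'os and U.~Stemmer. \~Optimal differentially private learning of thresholds and quasi-concave optimization. \textit{STOC}, 2023. arXiv:2211.06387.

\bibitem[Dong and Yi(2023)]{DY23} W.~Dong and K.~Yi. Universal private estimators. \textit{PODS}, 2023.

\bibitem[Dwork and Roth(2014)]{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \textit{Foundations and Trends in Theoretical Computer Science} 9, 2014.

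\bibitem[Dwork et~al.(2015)]{DSSUV15} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman and S.~Vadhan. Robust traceability from trace amounts. \textit{FOCS}, 2015.

\bibitem[Erd\H{o}s and Rado(1952)]{ER52} P.~Erd\H{o}s and R.~Rado. Combinatorial theorems on classifications of subsets of a given set. \textit{Proceedings of the London Mathematical Society}, 1952.

\bibitem[Geng et~al.(2020)]{GDGK20} Q.~Geng, W.~Ding, R.~Guo and S.~Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. \textit{AISTATS}, 2020.

\bibitem[Hardt and Talwar(2010)]{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. \textit{STOC}, 2010.

\bibitem[Huang et~al.(2021)]{HLY21} Z.~Huang, Y.~Liang and K.~Yi. Instance-optimal mean estimation under differential privacy. \textit{NeurIPS}, 2021.

\bibitem[Issartel and Roueff(2026)]{IR26} Y.~Issartel and F.~Roueff. On the privacy cost for dependent Gaussian data: spectral density estimation under local differential privacy. arXiv:2608.24847, 2026.

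\bibitem[Kamath et~al.(2025)]{KMRSSU25} G.~Kamath, A.~Mouzakis, M.~Regehr, V.~Singhal, T.~Steinke and J.~Ullman. A bias-accuracy-privacy trilemma for statistical estimation. \textit{Journal of the American Statistical Association}, 2025.

\bibitem[Karwa and Vadhan(2018)]{KV18} V.~Karwa and S.~Vadhan. Finite sample differentially private confidence intervals. \textit{ITCS}, 2018.

\bibitem[Maurey(1979)]{M79} B.~Maurey. Construction de suites sym\'etriques. \textit{Comptes Rendus de l'Acad\'emie des Sciences de Paris} 288, 1979.

\bibitem[McSherry and Talwar(2007)]{MT07} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \textit{FOCS}, 2007.

\bibitem[Narayanan(2023)]{N23} S.~Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289, 2023.

\bibitem[Narayanan et~al.(2022)]{NME22} S.~Narayanan, V.~Mirrokni and H.~Esfandiari. Tight and robust private mean estimation with few users. \textit{ICML}, 2022.

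\bibitem[Nissim et~al.(2016)]{NSV16} K.~Nissim, U.~Stemmer and S.~Vadhan. Locating a small cluster privately. \textit{PODS}, 2016.

\bibitem[Peter et~al.(2024)]{PTU24} N.~Peter, E.~Tsfadia and J.~Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. \textit{COLT}, 2024.

\bibitem[Roth and Avella-Medina(2025)]{RA25} V.~Roth and M.~Avella-Medina. Differential privacy with dependent data. arXiv:2511.18583, 2025.

\bibitem[Sopa et~al.(2026)]{SAR26} G.~Sopa, M.~Avella Medina and C.~Rush. Differentially private inference for longitudinal linear regression. arXiv:2601.10626, 2026.

\bibitem[Steinke and Ullman(2017)]{SU17} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \textit{Journal of Privacy and Confidentiality} 7, 2017.

\bibitem[Tsfadia et~al.(2022)]{TCKMS22} E.~Tsfadia, E.~Cohen, H.~Kaplan, Y.~Mansour and U.~Stemmer. FriendlyCore: practical differentially private aggregation. \textit{ICML}, 2022.

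\end{thebibliography}

\end{document}
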